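# The Monte Carlo Cost of Surplus States in the Marginal Likelihood of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting the number of states of a hidden Markov model (HMM) by marginal likelihood requires computing that quantity for models with too many states. A common method fits a mixture of $J$ Gaussian or Student densities to posterior draws and then takes $M$ importance draws. We ask how $J$ and $M$ must grow with the length $n$ of the series. For a $K$-state model fitted to $K^*$-state data, with $d$ emission parameters per state, we prove that the threshold is
$$J^{1/(K-K^*)}M^{1/A}\asymp n^{1/4},$$
where $A=K+d-1$ if $K^*\ge2$ and $A=d$ if $K^*=1$. There are no logarithmic factors, and Gaussian HMMs with unequal variances are covered. With bounded $J$ and $M$, a fitted importance function understates the log marginal likelihood by nearly order $\sqrt n$ or more, while reciprocal importance sampling can lose all the evidence against a surplus state. We also give an importance function whose required number of draws does not grow with $n$.

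## 1. Introduction

Hidden Markov models describe a time series as a noisy record of a finite Markov chain, and the number of states often has to be inferred. Chen, Fuh and Kao (2024), henceforth CFK, choose it by maximizing the marginal likelihood. They compute each marginal likelihood by importance sampling, or by its reciprocal version, from a mixture fitted to posterior draws.

Every candidate above the true order has a singular posterior distribution, whose shape changes as the series grows. The goal of this article is to determine how much simulation these candidates require, and what the algorithm returns when it is given less.

### 1.1 Recap of the Model and Notations

A $K$-state HMM has parameter $\phi=(Q;\theta_1,\dots,\theta_K)$, with $\theta_k\in\Theta\subset\mathbb R^d$. The chain $(X_t)$ is stationary, with transition matrix $Q$ and invariant law $\mu(Q)$. Given the chain, the $Y_t$ are independent with densities $f(\cdot|\theta_{X_t})$.

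We regard $\phi$ as a point of an affine space of dimension $\Delta=K(K+d-1)$. Lebesgue measure is written $|\cdot|$ in every dimension. Let $\mathcal Q_K^\epsilon$ be the set of transition matrices with all entries at least $\epsilon$, and let $\Phi=\mathcal Q_K^\epsilon\times\Theta^K$. For a prior density $p_0$, put
$$p(y,\phi)=p(y_{1:n}|\phi)p_0(\phi),\qquad p_K=\int p(y,\phi)\,d\phi,\qquad \pi_n(\phi)=p(y,\phi)/p_K.$$
The posterior distribution is $\Pi_n$. The data have law $P^*$, with parameter $\phi^*=(Q^*;\theta_1^*,\dots,\theta_r^*)$. Throughout,
$$r=K^*,\qquad m=K-r,\qquad \delta=n^{-1/4},\qquad A=\begin{cases}K+d-1,&r\ge2,\\ d,&r=1.\end{cases}$$

### 1.2 Brief Literature Review

The estimators we study come from Gelfand and Dey (1994) and DiCiccio et al. (1997). Their practical difficulties in mixture and Markov switching models are discussed by Frühwirth-Schnatter (2004) and Sims, Waggoner and Zha (2008). Metodiev et al. (2025) address label switching and empty components, with guarantees for a fixed data set. Chatterjee and Diaconis (2018) relate the number of draws needed to the typical size of the importance weight, and we use their truncation argument.

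The closest results on growing $n$ are positive. Schillings, Sprungk and Wacker (2020) show that Gaussian importance sampling remains efficient as a posterior concentrates at a nondegenerate mode. Egéa et al. (2026) extend this to Gaussian mixtures and finitely many modes. Neither result applies to an overfitted HMM.

For singular models, Watanabe (2009) gives the asymptotics of the exact marginal likelihood, and Yamazaki and Watanabe (2005) bound its exponent for HMMs. Bhattacharya, Pati and Plummer (2020) study variational approximations. Gassiat and Rousseau (2014) prove, for $K^*=1$, $K=2$ and suitable priors, that the two states merge at rate $n^{-1/4}$. We know of no earlier determination of the simulation budget for these estimators in an overfitted HMM.

### 1.3 Gaussian Hidden Markov Models

Suppose each state has its own mean and variance, the data have three states, and five are fitted. Our results show that approximating the posterior takes at least of order $n^{1/2}$ Gaussian components. With a bounded number of components, importance sampling takes of order $n^{3/2}$ draws.

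This family needs separate care, because the derivative of the density in the variance is half its second derivative in the mean. The second-order identifiability condition of Chen (1995) therefore fails; see Ho and Nguyen (2016). We use the serial dependence of the fitted model to make up for this.

### 1.4 Outline

Section 2 describes the estimators. Section 3 gives the threshold and the size of the errors below it. Section 4 constructs an importance function that avoids the cost, and Section 5 concludes. All proofs are in the Appendix.

### 1.5 Contributions

(1) We find the exact trade-off between components and draws for all $K>K^*$. (2) We show that the hypothesis under which CFK justify their computation fails for every overfitted order unless $J$ grows polynomially in $n$. (3) We quantify the errors of both estimators, which have opposite signs. (4) We remove the dependence on $n$ without using knowledge of $K^*$.

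## 2. Computing the Marginal Likelihood

### 2.1 Estimation Procedure

Take $N$ draws from $\Pi_n$. We treat posterior draws as exact and independent, so no error below is due to slow mixing. Choose a mixture $g=\sum_{j=1}^J\lambda_jg_j$ and a region $\Omega$ with $g(\Omega)>1/2$. Let $P_\Omega$ be the fraction of the draws that lie in $\Omega$. The two estimators are
$$\hat p^{IS}_K=\frac1{MP_\Omega}\sum_{i=1}^M\frac{p(y,\psi_i)}{g(\psi_i)}1_\Omega(\psi_i),\qquad
\hat p^{RIS}_K=\left[\frac1{Mg(\Omega)}\sum_{i=1}^M\frac{g(\phi_i')}{p(y,\phi_i')}1_\Omega(\phi_i')\right]^{-1}.$$
Here the $\psi_i$ are independent draws from $g$, and the $\phi_i'$ are fresh posterior draws. The numbers $J,M,N$ may depend on $n$.

### 2.2 Discussion of the Importance Function

We call $g$ a *$J$-mixture* if every $g_j$ is a density with convex superlevel sets. This includes Gaussian, Student and all log-concave components. Both $g$ and $\Omega$ may depend in any way on the data, the first $N$ draws and $\phi^*$.

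We call $g$ *fitted* if it is obtained as follows. Each of the $N$ draws is shared among $J$ clusters in arbitrary proportions. The weight, location and scale matrix of $g_j$ are the mass, mean and covariance of cluster $j$, the last assumed nonsingular. The components are Gaussian, or Student with fixed degrees of freedom. This covers both clustering and the EM algorithm.

CFK reuse the first $N$ draws in $\hat p_K^{RIS}$. We use fresh draws, as Metodiev et al. (2025) do, because otherwise a narrow component placed at one draw can make the estimate arbitrarily small.

## 3. Theoretical Study of the Estimators

### 3.1 The Simulation Threshold

We assume the following conditions throughout.

1. All entries of $Q^*$ are positive, $\Theta$ is compact, and the $\theta_i^*$ are distinct interior points of $\Theta$.
2. The densities $f(\cdot|\theta)$ are positive and $L^1$-continuous in $\theta$, and their finite mixtures are identifiable. Near each $\theta_i^*$, $\log f(y|\theta)$ has continuous first and second derivatives bounded by a function $G(y)\ge1$. For some $c>0$, $\sup_\theta\int e^{cG}f(\cdot|\theta)<\infty$.
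3. Either (a) the functions $f(\cdot|\theta_i^*)$, $i\le r$, and their distinct partial derivatives of orders one and two are linearly independent; or (b) $f$ is univariate Gaussian and $\theta$ is its mean and variance.
4. For some $0<\epsilon<\min q^*_{ij}/K$ and each $k\le K$, the $k$-state prior density lies between two positive constants on $\mathcal Q_k^\epsilon\times\Theta^k$ and vanishes elsewhere.

**Theorem 1.** *Let $K>K^*$.*

*(i) If $J^{1/m}M^{1/A}=o(n^{1/4})$, then for every choice of $J$-mixture and region,*
$$P_\Omega\,\hat p_K^{IS}/p_K\to0\quad\text{in probability}.$$
*In particular, $\hat p_K^{IS}/p_K\to0$ whenever $1/P_\Omega=O_P(1)$.*

*(ii) Suppose $M,N\to\infty$ and $J^{1/m}M^{1/A}/n^{1/4}\to\infty$. Then there are mixtures of at most $J$ Gaussians, and regions $\Omega\subset\Phi$, for which $1/P_\Omega=O_P(1)$ and $\hat p_K^{IS}/p_K\to1$ in probability.*

**Corollary 2.** *If $K>K^*$ and $J=o(n^{(K-K^*)/4})$, the total variation distance from $\Pi_n$ to the set of all $J$-mixtures tends to one in probability.*

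**Remark.** The robustness theorem of CFK (their Section S3.2) assumes that $\pi_n/g$ lies between two positive constants on a region of $g$-mass above $1/2$. This keeps $\int\min(\pi_n,g)$ away from zero. By Corollary 2, the assumption fails whenever $J=o(n^{m/4})$, and in particular for every fixed mixture family.

**Remark.** The condition $1/P_\Omega=O_P(1)$ says that the region holds a non-vanishing share of the posterior draws, which the user can check. The mixtures in (ii) depend on $\phi^*$ and serve to show that (i) is sharp. Like the theory in CFK, condition 4 keeps the prior away from the boundary. We do not cover the untruncated Dirichlet prior used in their simulations.

### 3.2 Illustration of the Proof Strategy

Take $K^*=1$, $K=2$ and $d=1$, and let $(w,1-w)$ be the invariant law. The data leave $w$ undetermined. They force
$$|\theta_1-\theta_2|\lesssim\delta,\qquad |w\theta_1+(1-w)\theta_2-\theta^*|\lesssim\delta^2.$$
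For fixed $w$ this is a thin rectangle, which one Gaussian covers well. However, the rectangle rotates with $w$.

A convex set that contains the rectangles for an interval of $w$ of length $\eta\ge\delta$ has width of order $\eta\delta$. Only a fraction $\delta/\eta$ of it meets the posterior. So $J=1/\eta$ such components need $M=\eta/\delta$ draws, and $JM\asymp n^{1/4}$.

In general there are $m$ undetermined weights. If $K^*\ge2$, all $K+d-1$ parameters of a split state obey a weighted-average constraint of this kind. Hence $J=\eta^{-m}$ and $M=(\eta/\delta)^A$. The proof must show that the posterior has this shape and that no other convex sets do better.

### 3.3 Connections with Order Selection

**Theorem 3.** *Let $K>K^*$.*

*(i) If $J$ and $M$ are bounded, then for every $J$-mixture, $p_K/\hat p_K^{RIS}=O_P(n^{-A/4})$.*

*(ii) Let $g$ be fitted, with $N\to\infty$ and $J\log N/N\to0$. Let $t_n\to\infty$ with $t_n=o(\sqrt n\,J^{-2/m})$. If $M$ is bounded, then with probability tending to one,*
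$$P_\Omega\,\hat p_K^{IS}/p_K\le e^{-t_n}.$$
*If $M\le e^{t_n}$, then $\hat p_K^{RIS}/p_K\to\infty$ in probability.*

These errors should be compared with the exact Bayes factor. Proposition 5(a) below, applied at orders $K$ and $K^*$, gives its order in probability:
$$p_K/p_{K^*}\asymp n^{-m(2K^*-2+d)/4}.\tag{1}$$

Importance sampling errs in favor of the smaller model, so its error does not cause overfitting. But with bounded $J$ and $M$, its error on the log scale is far larger than the true log Bayes factor, which has order $\log n$.

Reciprocal importance sampling errs in favor of the larger model. If $K^*\le2$ and $K=K^*+1$, then $A=2K^*-2+d$. With bounded $J$ and $M$, the ratio $\hat p_K^{RIS}/p_{K^*}$ then stays bounded away from zero in probability, although (1) tends to zero.

**Remark.** Formula (1) confirms that the exact marginal likelihood rejects overfitted orders. It agrees with the bound $O_P(n^{-md/2})$ stated in Theorem 1 of CFK only when $d\le2K^*-2$. We therefore do not use that theorem.

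## 4. Computation with a Budget Free of $n$

### 4.1 Coordinates Adapted to a Partition

Let $S=(S_1,\dots,S_k)$ be an ordered partition of the $K$ states into nonempty blocks, with $S_i$ of size $m_i+1$. Let $Q_{ij}$ be the blocks of $Q$. Let $\bar\mu_i$ be the invariant mass of $S_i$, and let the row vector $w_i$ be the invariant law conditioned on $S_i$.

By Gram–Schmidt, choose a matrix $F_i$, smooth in $w_i$, such that the columns of $(\mathbf 1,F_i)$ form an orthonormal basis of $L^2(w_i)$. Put $F_i^\dagger=F_i^t\operatorname{diag}(w_i)$ and define
$$\begin{pmatrix}a_{ij}&B_{ij}\\ C_{ij}&D_{ij}\end{pmatrix}=\begin{pmatrix}w_i\\F_i^\dagger\end{pmatrix}Q_{ij}\,(\mathbf 1,F_j),\qquad
\begin{pmatrix}\bar\theta_i\\x_i\end{pmatrix}=\begin{pmatrix}w_i\\F_i^\dagger\end{pmatrix}(\theta_l)_{l\in S_i},\tag{2}$$
where the $\theta_l$ are stacked as rows.

The matrix $a$ is stochastic with invariant law $\bar\mu$. Also $\sum_jC_{ij}=0$ and $\sum_i\bar\mu_iB_{ij}=0$. Conversely, inverting (2) under these constraints gives a matrix with unit row sums and invariant vector $(\bar\mu_iw_i)_i$.

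Drop the redundant coordinates: $B_{kj}$, $C_{ik}$, the last column of $a$ and the last entry of each $w_i$. Then $(w,D,B,C,x,a,\bar\theta)$ is a smooth coordinate system on the parameters with positive transition matrix. By compactness, its Jacobian is bounded above and below on $\Phi$. It does not involve $\phi^*$.

### 4.2 Estimation Procedure

1. For each $k\le K$, take one draw $\hat\phi_k$ from the $k$-state posterior.
2. For each ordered partition $S$ with $k$ blocks, give its coordinates independent Gaussian laws. Take $(w,D)$ standard, $(B,C,x)$ centered with variance $n^{-1/2}$, and $(a,\bar\theta)$ with mean $\hat\phi_k$ and variance $n^{-1}$. Let $g_S$ be the induced sub-probability density of $\phi$.
3. Let $g$ be the average of all the $g_S$, and set $\tilde p_K=M^{-1}\sum_{i\le M}p(y,\psi_i)/g(\psi_i)$ for independent draws $\psi_i$ from this mixture. A draw that corresponds to no point of $\Phi$ contributes zero.

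**Theorem 4.** *For every $K\ge K^*$, $\tilde p_K/p_K\to1$ in probability whenever $M\to\infty$, however slowly.*

The theorem concerns the dependence on $n$. The constants may be large, and we have not tested the procedure numerically.

## 5. Conclusions

The posterior of an overfitted HMM lies near a curved set, and convex components cover it inefficiently. This gives the threshold $J^{1/m}M^{1/A}\asymp n^{1/4}$, even with perfect posterior draws. The cost comes from the coordinates in which the mixture is fitted, and the coordinates (2) remove it.

## Appendix A. Proofs

Constants in $\lesssim$ may depend on the model and on fixed quantities such as $L$ and $\beta$, but not on $n$, which is taken large.

### A.1 Generalizing the Proof Strategy

From now on, $S$ ranges over ordered partitions with $r$ blocks. Put $u_k=\theta_k-\theta_i^*$ for $k\in S_i$, and $z_i=\bar\theta_i-\theta_i^*$. Define
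$$T_S(L)=\{\phi\in\Phi:\ \|a-Q^*\|,\|z\|\le L\delta^2,\ \ \|B\|,\|C\|,\|x\|\le L\delta\},\qquad T(L)=\bigcup_ST_S(L).$$
Let $\phi_S^\circ$ be the even split, with $q_{kl}=q^*_{ij}/(m_j+1)$ and $\theta_k=\theta^*_i$ for $k\in S_i$, $l\in S_j$. It is interior to $\Phi$, and there $a=Q^*$ and $B,C,D,z,x$ vanish. Hence $T_S(L)$, and its intersection with any fixed ball about $\phi_S^\circ$, have volume of order
$$v:=\delta^\kappa,\qquad\kappa=2r(r-1+d)+m(2r-2+d).$$
Let $Z_n=p_K/p(y_{1:n}|\phi^*)$.

**Proposition 5.** *Let $K\ge r$.*

*(a) Both $Z_n/v$ and $v/Z_n$ are $O_P(1)$. If $T'\subset T(1)$ is nonrandom and $|T'|\gtrsim v$, then $1/\Pi_n(T')=O_P(1)$.*

*(b) For each $\beta>0$ there is $L\ge1$ such that, with probability at least $1-\beta$, the set $T^*=T(L)\cap\{\pi_n\le L/v\}$ has $\Pi_n(T^*)\ge1-\beta$.*

*(c) Let $s_n\to\infty$ and $s_n\delta^2\to0$. There are nonrandom sets $\mathcal U_S\subset\Phi$ on which $\|u\|=o(1)$ and the first coordinate $z_{i1}$ of each $z_i$ is $O(s_n\delta^2)$. For some $c>0$, their union $\mathcal U$ satisfies $\Pi_n(\mathcal U^c)\le e^{-cs_n^2}$ with probability tending to one.*

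**Proposition 6.** *Let $K>r$ and $\tau=m/(m+A)$. Uniformly over convex sets $E$,*
$$|E\cap T(L)|/v\lesssim(\delta^A|E|/v)^\tau.$$

Inequalities of this form measure affine curvature in harmonic analysis (Oberlin, 2000; Gressman, 2019). We prove this one directly in A.3, and Proposition 5 in A.4.

### A.2 Proofs of the Theorems

**Proof of Theorem 1(i) and Corollary 2.** Fix $\beta$, take $L$ from Proposition 5(b), and put $M'=M/\beta$. The convex set $\{M'\lambda_jg_j>s/v\}$ has volume at most $M'\lambda_jv/s$. Integrating Proposition 6 over levels gives
$$\int_{T(L)}\min(v^{-1},M'\lambda_jg_j)\lesssim\int_0^1(\delta^AM'\lambda_j/s)^\tau ds\lesssim(\delta^AM\lambda_j)^\tau.$$
Since $\sum_j\lambda_j^\tau\le J^{1-\tau}$, with probability at least $1-\beta$ every $J$-mixture satisfies
$$\int\min(\pi_n,M'g)\le\beta+O\big((\delta J^{1/m}M^{1/A})^{A\tau}\big).\tag{3}$$
Taking $M=1$ proves the corollary.

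Now condition on the data, $g$ and $\Omega$. The probability that some $\psi_i$ has $\pi_n/g>M'$ is at most $\beta$. The other terms contribute to $P_\Omega\hat p_K^{IS}/p_K$ a quantity with mean at most $\Pi_n(\pi_n\le M'g)$, which is bounded by (3). Markov's inequality and $\beta\downarrow0$ finish the proof. ∎

For the upper bounds we use the following observation. Suppose that, for each $\beta$, we have $\pi_n/g\le b_n$ on $\Omega\cap T^*$, where $b_n=o_P(M)$. Then
$$\frac1M\sum_{i=1}^M\frac{\pi_n(\psi_i)}{g(\psi_i)}1_\Omega(\psi_i)=\Pi_n(\Omega)+o_P(1).\tag{4}$$
Indeed, the part of the average from $T^*$ has conditional mean $\Pi_n(\Omega\cap T^*)$ and variance at most $b_n/M$. The remainder has mean at most $\Pi_n(T^{*c})$.

**Proof of Theorem 1(ii).** Let $S_1$ have $m+1$ states, so that the other blocks are singletons. Let $T'$ be the intersection of $T_S(1)$ with a small fixed ball about $\phi^\circ_S$. Put $\eta=\max(\delta,J^{-1/m})$. Cut $T'$ into at most $\eta^{-m}$ pieces, in each of which $w$ varies by $O(\eta)$, and discard null pieces.

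By (7) below, the convex hull of each piece has volume $O(\eta^m(\eta/\delta)^Av)$. By John's theorem it lies in an ellipsoid $E_j$ of comparable volume and diameter. If the ball is small enough, $E_j\subset\Phi$.

Let $g_j$ be the Gaussian with the center and shape of $E_j$ and with $g_j(E_j)=3/4$. Take equal weights and $\Omega=\bigcup_jE_j$. Then $g(\Omega)\ge3/4$, and $g\gtrsim(\delta/\eta)^A/v$ on $\Omega$. Since $(\eta/\delta)^A=o(M)$, (4) holds. Finally, $P_\Omega-\Pi_n(\Omega)\to0$ in probability, and $1/\Pi_n(\Omega)=O_P(1)$ by Proposition 5(a). ∎

**Proof of Theorem 4.** By Proposition 5(b) at order $r$, $\hat\phi_r$ is within $O_P(\delta^2)$ of a relabeling of $\phi^*$. Reorder the blocks of any $S$ by this relabeling. All standardized coordinates of the corresponding Gaussian are then $O_P(1)$, uniformly on $T_S(L)$. The product of its standard deviations is $v$. Hence $\sup_{T(L)}1/g=O_P(v)$, and (4) applies with $\Omega=\Phi$. ∎

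**Proof of Theorem 3(i).** The set $\{g>s\delta^A/v\}$ is covered by the $J$ convex sets $\{g_j>s\delta^A/v\}$. By Proposition 6, its intersection with $T^*$ has posterior mass $O(Js^{-\tau})$. The set $T(L)\cap\{\pi_n<1/(sv)\}$ has posterior mass $O(1/s)$. Thus $g/\pi_n=O_P(\delta^A)$ at a fresh posterior draw. The result follows from $p_K/\hat p_K^{RIS}\le2\max_ig(\phi_i')/\pi_n(\phi_i')$. ∎

**Proof of Theorem 3(ii).** Choose $s_n$ with $t_n=o(s_n^2)$ and $J(s_n\delta)^m\to0$, and take $\mathcal U$ from Proposition 5(c).

*Step 1: an ellipsoid $E$ with $|E\cap\mathcal U|\gtrsim|E|$ satisfies*
$$|E\cap T(L)|\lesssim(s_n\delta)^mv.\tag{5}$$
We use the Remez inequality of Brudnyi and Ganzburg (1973) in the following form. A polynomial of bounded degree that is at most one in absolute value on a fixed fraction of $E$ is $O(1)$ on the concentric dilate $3E$.

Some $\mathcal U_S$ fills a fixed fraction of $E$. So $\|u\|=o(1)$ on $E$, and $E$ meets no $T_{S'}(L)$ with $S'\ne S$. The principal minors of $I-Q$ of order $K-1$ are proportional to the $\mu_k(Q)$, with a factor bounded above and below on $\mathcal Q^\epsilon_K$. Thus $z_{i1}$ is a polynomial up to such a factor. It follows that $|z_{i1}|\lesssim s_n\delta^2$ on $3E\cap\{Q\in\mathcal Q_K^\epsilon\}$.

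Let $W_i$ be the set of values of $w_i$ on $E\cap\Phi$. Take two points of $E\cap T_S(L)$ that differ only in the first columns of the $x_i$, by vectors $\gamma_i$. Adding their difference to any point of $E\cap\Phi$ gives a point of $3E$ with the same $Q$. Hence $|w_i'F_i\gamma_i|\lesssim s_n\delta^2$ for every $w_i'\in W_i$.

The set $W_i$ contains the vertices of a simplex of volume $\gtrsim|W_i|$. Therefore $\gamma_i$ lies in a set of volume $O((s_n\delta^2)^{m_i}/|W_i|)$. Integrating over $w\in\prod_iW_i$ gives $O((s_n\delta^2)^m)$. The remaining coordinates contribute $O(v\delta^{-m})$, which proves (5).

*Step 2: $g(\mathcal U)\to0$ in probability.* Fix $\beta$. Let $E_j$ be the Mahalanobis ellipsoid of component $j$ with radius $R$, where $g_j(E_j)\ge1-\beta$ and $\Delta/R^2\le\beta$. Call $j$ heavy if $g_j(\mathcal U)>2\beta$. Since $g_j\lesssim1/|E_j|$, (5) applies to every heavy $E_j$.

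Let $\hat\Pi$ be the empirical law of the $N$ draws. Ellipsoids form a Vapnik–Chervonenkis class. By the relative deviation inequality (Vapnik, 1998), with probability tending to one,
$$\hat\Pi(E\cap T^*)\le2\Pi_n(E\cap T^*)+O(\log N/N)\quad\text{for all ellipsoids }E.$$
By Chebyshev's inequality, at most a fraction $\beta$ of cluster $j$ lies outside $E_j$. Consequently
$$\sum_{j\text{ heavy}}\lambda_j\le\beta+\hat\Pi(T^{*c})+O\big(J(s_n\delta)^m+J\log N/N\big).$$
Since $\beta$ is arbitrary, Step 2 follows.

*Step 3.* With probability tending to one, $\Pi_n(\mathcal U^c)\le e^{-2t_n}$. If $M$ is bounded, then with probability tending to one no $\psi_i$ lies in $\mathcal U$. The contribution of $\mathcal U^c$ to $P_\Omega\hat p_K^{IS}/p_K$ has conditional mean at most $e^{-2t_n}$, and Markov's inequality gives the first claim.

If $M\le e^{t_n}$, then with probability tending to one every $\phi_i'$ lies in $\mathcal U$. The contribution of $\mathcal U$ to $p_K/\hat p_K^{RIS}$ has conditional mean at most $2g(\mathcal U)$, which tends to zero. ∎

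### A.3 Proof of Proposition 6

We use two facts about a convex body $E$ (Rogers and Shephard, 1957, 1958). First, $|E-E|\lesssim|E|$. Second, the volume of a projection of $E$ times the volume of any fiber of that projection is $O(|E|)$.

It suffices to treat one set $T=T_S(L)$ and to assume $|E\cap T|>0$.

**The case $r\ge2$.** A superscript $-$ deletes the last entry of a vector. Represent the parameters of a state $k\in S_i$ by a row in $\mathbb R^A$ with two parts:

- The *fine* part consists of the $m$ entries $(q_{kl})^-_{l\in S_j}$, $j\le r$.
- The *coarse* part is $\delta^{-1}\big((\sum_{l\in S_j}q_{kl}-q^*_{ij})_{j<r},\ u_k\big)$.

Stack the rows of block $i$ into a matrix $R_i$. This change of coordinates is affine, and it turns $v$ into a quantity of order $v'=\delta^{rA-m}$. On $T$, the $R_i$ are bounded, and (2) gives
$$w_iR_i=\ell_i(w)+O(\delta),\qquad\ell_i(w):=\big((q^*_{ij}w_j^-)_{j\le r},\,0\big).\tag{6}$$
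By intersecting $E$ with a convex set containing $T$, we may assume that on $E$ the $R_i$ are bounded and $Q\in\mathcal Q^\epsilon_K$.

Now treat $w$ as a free variable in the $m$-dimensional product of simplices. Define
$$\Sigma_w=\{R:\|w_iR_i-\ell_i(w)\|\le L'\delta\text{ for all }i\},\qquad\chi(w)=\delta^{-rA}|E\cap\Sigma_w|,\qquad\alpha=\int\chi(w)\,dw.$$
For $L'$ large, each point of $T$ lies in $\Sigma_w$ for a ball of $w$ of radius $\delta$. Hence $|E\cap T|/v'\lesssim\alpha$. Also $\chi^*:=\sup\chi\lesssim1$.

Choose $w^0$ with $\chi(w^0)\ge\chi^*/2$, and put $\Lambda R=(w_i^0R_i)_{i\le r}$. By Fubini's theorem, some fiber of $\Lambda$ meets $E$ in volume $\gtrsim\chi^*$. Therefore $|E|\gtrsim\chi^*|\Lambda E|$.

Let $\eta=c(\alpha/\chi^*)^{1/m}$ with $c$ small. The values of $w$ within $\eta$ of $w^0$ contribute at most $\alpha/2$ to $\alpha$. So for some block $i$, the set $\mathcal W=\{\|w_i-w_i^0\|\ge\eta/r\}$ contributes at least $\alpha/(2r)$. We claim that
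$$\int_{\mathcal W}|E\cap\Sigma_w|\,dw\lesssim|\Lambda E|\,(\delta/\eta)^A\,\delta^m.$$

To see this, describe $R_l$ by $y_l=w_l^0R_l$ and the matrix $V_l$ of differences between its other rows and its last row. Then $w_lR_l=y_l+(w_l-w_l^0)^-V_l$. Fix $y\in\Lambda E$. For $w\in\mathcal W$, the constraint on block $i$ confines each of the $A$ columns of $V_i$ to a slab of width $O(\delta/\eta)$. Integrating over $V_i$ gives the factor $(\delta/\eta)^A$.

Next take $j\ne i$ and fix $V_j$, which fixes the rows of $Q$ in block $j$. The fine part of the constraint on block $j$ reads
$$(w_jQ_{jl}-q^*_{jl}w_l)^-=O(\delta),\qquad l\le r.$$
This system in $w$ is block triangular, with diagonal blocks $-q^*_{jl}I$ for $l\ne j$. For $l=j$, let $\omega$ be a row vector with sum zero. The entries of $Q_{jj}$ are at least $\epsilon$, and its row sums are $q^*_{jj}+O(\delta)$. Hence
$$\|\omega Q_{jj}\|_1=\|\omega(Q_{jj}-\epsilon\mathbf 1\mathbf 1^t)\|_1\le(q_{jj}^*-\epsilon/2)\|\omega\|_1.$$
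So $\omega Q_{jj}-q^*_{jj}\omega$ has norm $\gtrsim\|\omega\|$. Its entries sum to $O(\delta\|\omega\|)$, so the same holds after its last entry is deleted. The system therefore has a uniformly bounded inverse, and it confines $w$ to a set of volume $O(\delta^m)$. Integrating over the remaining bounded variables and over $y$ proves the claim.

The claim gives $|\Lambda E|\gtrsim\alpha v'(\eta/\delta)^A$. Since $A\ge m$ and $\chi^*\lesssim1$,
$$\delta^A|E|/v'\gtrsim\chi^*\alpha\,\eta^A\gtrsim\alpha^{1+A/m}(\chi^*)^{1-A/m}\gtrsim\alpha^{1/\tau}.$$

**The case $r=1$.** This argument adapts the intersection inequality of Busemann (1953). Use the coordinates $(Q,U)$, where $U\in\mathbb R^{K\times d}$ has rows $u_k/\delta$. Then $v$ becomes $v'=\delta^d$. On $T$, $U$ is bounded and $\mu(Q)U=O(\delta)$. As before, assume that $U$ is bounded and $Q\in\mathcal Q_K^\epsilon$ on $E$.

Let $E_0$ be the projection of $E$ on $Q$, and let $V=\{U:(0,U)\in E-E\}$. Then $|E_0||V|\lesssim|E|$. For a row vector $w\in\mathbb R^K$, put $h(w)=|wV|$, which is homogeneous of degree $d$.

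Each fiber of $E$ over $Q$ lies in a translate of $V$. For $w$ in the simplex, the fibers of $U\mapsto wU$ in $V$ have volume $O(|V|/h(w))$. Since $\mu(Q)$ is one of the coordinates (2), Hölder's inequality gives
$$\frac{|E\cap T|}{v'}\lesssim|V|\int_{E_0}\frac{dQ}{h(\mu(Q))}\lesssim|V|\,|E_0|^\tau\Big(\int h^{-(m+d)/d}dw\Big)^{1-\tau},$$
where the last integral is over the simplex.

Suppose $h(w^1),\dots,h(w^K)\le1$. The map $U\mapsto(w^kU)_k$ sends $V$ into a set of volume at most one, so $|\det(w^1,\dots,w^K)|^d\le1/|V|$. Choosing a nearly maximal determinant and applying Cramer's rule gives $|\{h\le1\}|\lesssim|V|^{-1/d}$. In polar coordinates this says $\int h^{-(m+1)/d}dw\lesssim|V|^{-1/d}$.

Since $V$ is bounded, $h\gtrsim|V|$ on the simplex. Thus $\int h^{-(m+d)/d}dw\lesssim1/|V|$, and
$$|E\cap T|/v'\lesssim(|V||E_0|)^\tau\lesssim|E|^\tau=(\delta^A|E|/v')^\tau.\qquad∎$$

**The bound used in Theorem 1(ii).** Suppose only block 1 is split and $\eta\ge\delta$. Then for any $w^0$,
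$$\big|\operatorname{conv}\big(T\cap\{\|w-w^0\|\lesssim\eta\}\big)\big|\lesssim\eta^m(\eta/\delta)^Av.\tag{7}$$
For $r\ge2$, (6) places the set in a parallelepiped. The row $w_1^0R_1$ is fixed up to $O(\eta)$. The fine part of $R_2$ is fixed up to $O(\eta)$, and its coarse part up to $O(\delta)$. Each of $R_3,\dots,R_r$ is a linear function of $R_2$ up to $O(\delta)$. The volume is $O(\eta^{A+m}\delta^{A-m+(r-2)A})=O(\eta^m(\eta/\delta)^Av')$.

For $r=1$, the $m+d$ free entries of $(w^0Q,w^0U)$ are fixed up to $O(\eta)$, which gives the same bound.

### A.4 Proof of Proposition 5

For a square matrix $\Xi$, a unit vector $e$ and $\mathsf P=I-ee^t$, induction on $h$ gives
$$\mathsf P(\Xi\mathsf P)^h=\Xi^h-\sum_{l=0}^h\Xi^le\,e^t(\Xi\mathsf P)^{h-l}.\tag{8}$$
Let $B_j$ be the matrix with rows $B_{ij}$, $i<r$. Let $C_j$ be the matrix with columns $C_{jl}$, $l<r$, and put $D_j=D_{jj}$.

Put $\xi_k=u_k$ under 3(a), and $\xi_k=(u_{k1},u_{k2}+u_{k1}^2)$ under 3(b). In Lemmas 7 and 9, $z$ and $x$ are computed from $\xi$ in place of $u$. This substitution has Jacobian one, leaves $z_{i1}$ unchanged, and alters $z$ and $x$ by $O(\|u\|^2)$. It therefore affects only the constant $L$ in $T(L)$.

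**Lemma 7.** *There are $\epsilon_0>0$ and finitely many bounded functions $H$ of $K+3$ consecutive observations with the following properties. Put*
$$\rho(\phi)=\max_H|E_\phi H-E^*H|,\qquad\Phi_S=\{\phi\in\Phi:\|u\|<\epsilon_0\}.$$
*Outside $\bigcup_S\Phi_S$, $\rho$ is bounded away from zero. On $\Phi_S$, for $j\le r$ and $0\le h<K$,*
$$a-Q^*,\quad z,\quad B_jD_j^hC_j,\quad B_jD_j^hx_j,\quad x_j^tD_j^hC_j,\quad x_j^tD_j^{h+1}x_j\quad\text{are }O(\rho).\tag{9}$$
*Under 3(a), $\|u\|^2\lesssim\rho$. Under 3(b), $\|u\|^{l_0}\lesssim\rho$ for some $l_0$, and the inner product of the two columns of $x_j$ is within $O(\rho)$ of a function of $w$ and the first column.*

*Proof.* Finitely many linearly independent integrable functions admit bounded biorthogonal functions. Under 3(a), we can therefore prescribe the second-order Taylor polynomials of $\theta\mapsto\int Hf(\cdot|\theta)$ at all the $\theta_i^*$. Prescribing $\|\theta-\theta_i^*\|^2$ at each gives $\|u\|^2\lesssim\rho$ for small $\epsilon_0$.

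Under 3(b), define polynomials $\zeta_l$ by $\exp(u_{k1}s+u_{k2}s^2/2)=\sum_l\zeta_l(u_k)s^l/l!$. The Taylor series of $f(\cdot|\theta_i^*+u_k)$ is $\sum_l\zeta_l(u_k)\,\partial^lf(\cdot|\theta_i^*)/l!$, where $\partial$ differentiates in the mean. These derivatives are linearly independent over $i$ and $l$. So we can make $\int Hf$ equal to $\zeta_l$ near $\theta_i^*$, and to zero near the other true values, up to errors of any prescribed order.

As in Belkin and Sinha (2015), Hilbert's basis theorem gives an $l_0$ such that the equations $\sum_{k\in S_i}w_{ik}\zeta_l(u_k)=0$ for $1\le l\le l_0$ imply the same equations for all $l\ge1$. Together these say that $\sum_kw_{ik}\exp(u_{k1}s+u_{k2}s^2/2)\equiv1$. As the weights are positive, every $u_k$ then vanishes. Compactness and the scaling $(u_{k1},u_{k2})\mapsto(su_{k1},s^2u_{k2})$ show that the largest of the first $l_0$ sums, over all blocks, is $\gtrsim\|u\|^{l_0}$ in absolute value. Taking errors of order $l_0+1$ gives $\|u\|^{l_0}\lesssim\rho$.

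In both cases, each of the functions $1_{S_i}(k)$ and $1_{S_i}(k)\xi_{kc}$, $c\le d$, now equals $E[H(Y)|X=k]+O(\rho)$ for a bounded $H$. Include in the family all products of these $H$ over at most $K+3$ consecutive times.

Let $\Xi$ be the matrix in (2) for $i=j$, and let $e=(1,0)^t$. Let $\mathbf l$ be $e^t$, or $(a_{ij},B_{ij})$, or a row of $(z_j^t,x_j^t)$. Let $\mathbf r$ be $e$, or $\binom{a_{jl}}{C_{jl}}$, or a column of $\binom{z_j}{x_j}$. Up to a factor $\bar\mu_i$ or $\bar\mu_j$, the number $\mathbf l\,\Xi^h\mathbf r$ is within $O(\rho)$ of the expectation of one of these products. The only exception is $h=0$ with both vectors involving $x_j$.

Comparison with the true expectations gives $a=Q^*+O(\rho)$, $z=O(\rho)$ and
$$\mathbf l\,\Xi^h\mathbf r=(\mathbf le)(q^*_{jj})^h(e^t\mathbf r)+O(\rho),\qquad h\le K.$$
By bilinearity, $\mathbf l\mathsf P\Xi^h\mathsf P\mathbf r$ and $\mathbf l\mathsf P\Xi^he$ are $O(\rho)$, with the same exception. Now (8) gives (9). The last assertion of the lemma follows by including the function for $\zeta_3(u_k)=3\xi_{k1}\xi_{k2}-2\xi_{k1}^3$.

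Finally, $\Phi\setminus\bigcup_S\Phi_S$ is compact. By identifiability, the law of $Y_1$ differs from the true one at each of its points. Finitely many further bounded functions therefore keep $\rho$ away from zero there. ∎

**Lemma 8.** *Let $t\ge1$. Consider matrices $B,D,C$ of sizes $b\times k$, $k\times k$ and $k\times b$, with $\|D\|\lesssim1$ and $\|B\|,\|C\|\lesssim t\sigma$. The set where $\|BD^hC\|\lesssim\sigma^2$ for all $h<k$ has volume $O(\sigma^{2kb}\log^k(2t))$.*

*Proof.* Rescale so that $B$ and $C$ are bounded and the threshold is $\gamma=t^{-2}$. We prove the bound $\gamma^{kb}\log^k(2/\gamma)$ by induction on $k$. The cases $k=0$ and $b=0$ are trivial.

Let $s$ be the length of the longest column of $C$. The region $s\le\gamma$ contributes $O(\gamma^{kb})$. Otherwise, rotate that column to $se$, with $e$ the first basis vector, and divide the other columns by $s$. This produces the volume element $s^{kb-1}ds$.

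We have $BD^he=O(\gamma/s)$ for $h<k$. In particular, $Be$ ranges over a set of volume $O((\gamma/s)^b)$. Let $B'$ and $D'$ be the compressions of $B$ and $D$ to $e^\perp$. Let $C'$ consist of the projections on $e^\perp$ of $De$ and of the $b-1$ rescaled columns. By (8), $B'D'^hC'=O(\gamma/s)$ for $h<k-1$. By induction, the remaining volume is at most of order
$$\int_\gamma^{O(1)}s^{kb-1}(\gamma/s)^{kb}\log^{k-1}(2/\gamma)\,ds\lesssim\gamma^{kb}\log^k(2/\gamma).\qquad∎$$

**Lemma 9.** *For all $\sigma>0$, $|\{\rho\le\sigma^2\}|\lesssim\sigma^\kappa$. For some $c>0$ and all $L\ge1$, the part of $\{\rho\le\sigma^2\}\cap\Phi_S$ where $\max(\|B\|,\|C\|,\|x\|)>L\sigma$ has volume $O(L^{-c}\sigma^\kappa)$.*

*Proof.* We may assume that $\sigma$ is small and work in one $\Phi_S$. The coordinates $a$ and $z$ contribute $\sigma^{2r(r-1+d)}$. For fixed $w$, the remaining constraints in Lemma 7 separate over blocks. Consider a block with $k=m_j\ge1$, drop the index $j$, and put $b=r-1$.

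Decompose the set of $(B,C,D,x)$ dyadically, with $\|x\|\asymp t\sigma$ and $\max(\|B\|,\|C\|)\asymp t'\sigma$. Here $t,t'\in\{1,2,4,\dots\}$, and the value $1$ imposes only the upper bound. Let $\mathrm{vol}(t,t')$ be the volume of such a piece divided by $\sigma^{k(2b+d)}\log^k(2tt')$.

Apply Lemma 8 to $(B,C,D)$. If $t'>1$, the bounds on $Bx$ and $x^tC$ confine a column of $x$ to a slab of width $O(\sigma/t')$. Hence
$$\mathrm{vol}(t,t')\lesssim t^{kd}/t'.\tag{10}$$
Under 3(a), $t$ is bounded, and this suffices.

Under 3(b), $d=2$, and we need a second bound for $t>1$. Either the first column of $x$ has length at most $\sigma$, or Lemma 7 confines the second to a slab of width $O(\sigma)$. So $x$ ranges over a set of volume $O((t\sigma)^{2k}/t)$.

Fix $x$, and rotate its longest column to $se$, where $s\asymp t\sigma$. Append the row $se^tD$ to $B$ and the column $sDe$ to $C$, obtaining $\hat B$ and $\hat C$. By (9), for $h<k$ the vectors $\hat BD^he$ and $e^tD^h\hat C$ are $O(\sigma/t)$, and for $h<k-1$ we have $\hat BD^h\hat C=O(\sigma^2)$. In particular, $Be$, $e^tC$ and $e^tDe$ together contribute volume $O((\sigma/t)^{2b}t^{-2})$.

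The transposed form of (8) gives $e^t(D\mathsf P)^h\hat C=O(\sigma/t)$. Then (8) gives $\hat B\mathsf P(D\mathsf P)^h\hat C=O(\sigma^2)$ for $h<k-1$. Apply Lemma 8 to the compressions to $e^\perp$, with $(b+1,k-1)$ in place of $(b,k)$. Undoing the factor $s$ in the appended row and column multiplies the volume by $s^{-2(k-1)}$. Apart from the logarithm, the total is
$$(t\sigma)^{2k}t^{-1}\cdot(\sigma/t)^{2b}t^{-2}\cdot\sigma^{2(k-1)(b+1)}(t\sigma)^{-2(k-1)}=\sigma^{k(2b+2)}t^{-1-2b}.$$
So $\mathrm{vol}(t,t')\lesssim1/t$. A weighted geometric mean with (10) gives $\mathrm{vol}(t,t')\lesssim(tt')^{-1/(2k+2)}$.

In both cases the dyadic sum converges, with a tail that decays as a power. Multiplying over the blocks proves the lemma. ∎

Let $\mathcal L_n(\phi)=p(y_{1:n}|\phi)/p(y_{1:n}|\phi^*)$.

**Lemma 10.** *Uniformly over $\phi\in T(L)$, $E^*|\log\mathcal L_n(\phi)|+E_\phi|\log\mathcal L_n(\phi)|\lesssim1$.*

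*Proof.* It suffices to bound both Kullback–Leibler divergences. They can only increase if we also observe the index $I_t$ of the block containing $X_t$, where $I_t=X_t$ under $P^*$. Under $\phi$, let $\nu_t$ be the law of $X_t$ given $(I,Y)_{1:t}$, and let $\hat\nu_t$ be its law given $(I_{1:t},Y_{1:t-1})$.

We work in Hilbert's projective metric. By Birkhoff (1957), matrices with entries in $[\epsilon,1]$ contract this metric by a common factor $\vartheta<1$. The distance from $w_iQ_{ij}$ to $w_j$ is $O(\delta)$. The distance from $\hat\nu_t$ to $\nu_t$ is $O(\delta G(Y_t))$. Since $\hat\nu_1=w_{I_1}$,
$$\|\nu_t-w_{I_t}\|+\|\hat\nu_{t+1}-w_{I_{t+1}}\|\lesssim\delta\Gamma_t,\qquad\Gamma_t=\sum_{l\le t}\vartheta^{t-l}G(Y_l).$$
The second moment of $\Gamma_t$ is bounded under both laws.

When $I_t=i$, the predictive probability of $I_{t+1}=j$ is
$$a_{ij}+(\nu_t-w_i)F_iC_{ij}=q_{ij}^*+O(\delta^2\Gamma_t).$$
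Likewise, the mean of $u_k$ under $\hat\nu_{t+1}$ is $O(\delta^2\Gamma_t)$. By Taylor expansion, the predictive density of $Y_{t+1}$ divided by $f(\cdot|\theta_j^*)$ is $1+O(\delta^2\Gamma_tG^2e^{O(\delta)G})$, and it is at least $e^{-O(\delta)G}$.

Hence both one-step divergences are $O(\delta^4\Gamma_t^2)$, and the initial step contributes $O(\delta^4)$. The chain rule bounds each total by $O(n\delta^4)=O(1)$. ∎

**Proof of Proposition 5.** Jensen's inequality and Lemma 10 give $v/\int_{T'}\mathcal L_np_0=O_P(1)$ for $T'$ as in (a). In particular, $v/Z_n=O_P(1)$.

Let $\mathcal G$ be the event that the empirical mean of every $H$ in Lemma 7 is within $L_0\delta^2$ of $E^*H$. Chains in $\mathcal Q_K^\epsilon$ forget their initial state at a uniform geometric rate. The Doob martingales of the sums of the $H$, for the filtration of $(X_t,Y_t)$, therefore have uniformly bounded increments. By Azuma's inequality, $P^*(\mathcal G)$ is close to one for large $L_0$, and
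$$E^*[1_{\mathcal G}\mathcal L_n(\phi)]=P_\phi(\mathcal G)\lesssim e^{-cn\rho(\phi)^2}.$$

Integrate this bound over the shells between the sets $\{\rho\le4^l\delta^2\}$, $l\ge0$, using Lemmas 7 and 9. We obtain three estimates:

- The integral over $\Phi$ is $O(v)$.
- The integral over $\Phi\setminus T(L)$, divided by $v$, has a limit superior in $n$ that tends to zero as $L\to\infty$.
- The integral over $\{\rho>s_n\delta^2\}$ is $O(ve^{-cs_n^2/2})$.

By Markov's inequality, the first estimate completes (a). The third gives (c), with $\mathcal U_S=\Phi_S\cap\{\rho\le s_n\delta^2\}$. The second shows that $\Pi_n(T(L))$ is close to one with high probability. Finally, Lemma 10 gives
$$E^*\int_{T(L)}\mathcal L_n1\{\mathcal L_n>L_1\}\,d\phi=\int_{T(L)}P_\phi(\mathcal L_n>L_1)\,d\phi\lesssim\frac v{\log L_1}.$$
Since $\pi_n=\mathcal L_np_0/Z_n$, taking $L_1$ large and then increasing $L$ proves (b). ∎
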